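# Multi-View PAC-Bayesian Bounds with Rényi Divergence: A Direct Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian theory bounds the risk of majority votes that combine several views of the data. Hennequin et al. (2024) stated a general bound of this kind, with a separate Rényi order for each view, and specialized it to a PAC-Bayes-kl inequality with constant $2\sqrt m$. We give a short, self-contained proof of both results at full strength. The general bound comes from averaging one pointwise inequality, with no intermediate Kullback–Leibler bound. The constant comes from squaring a finite sum and telescoping. This replaces Stirling's formula, an integral comparison and a numerical check of small sample sizes.

## 1 Introduction

In multi-view learning, each example has several representations, called views. A common strategy builds voters on each view and combines them in a weighted majority vote. PAC-Bayesian theory suits this strategy because its guarantees remain valid when the weights are learned from the sample.

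Goyal et al. (2017) modeled such a vote by two levels of distributions, one over views and one over the voters of each view. They obtained bounds in expectation with the Kullback–Leibler (KL) divergence, and Goyal et al. (2019, Theorem 1) gave the high-probability version. Following the single-view work of Bégin et al. (2016), Hennequin et al. (2024) introduced Rényi divergences with view-specific orders. Their main result is a bound for an arbitrary convex deviation function (their Theorem C.2), together with its PAC-Bayes-kl form (their Corollary 2.1). Their argument goes through a two-level change of measure lemma, using Hölder's and Jensen's inequalities several times.

The simplest route that we know from existing results is shorter than theirs and has three stages. One first proves the KL theorem of Goyal et al. (2019). One then bounds each KL divergence by a Rényi divergence of order greater than one (van Erven and Harremoës, 2014). Finally, one bounds an exponential moment by $2\sqrt m$. Most of the work lies in this last stage. Maurer (2004) handles $m\ge 8$ with Stirling's formula, including its error term, and a comparison of a Riemann sum with a singular integral. Germain et al. (2015, Lemma 19) check the remaining cases by computation. Another proof of the same estimate uses an analytic monotonicity argument for the Krichevsky–Trofimov mixture (Willems et al., 1995).

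This paper merges the first two stages and replaces the third. Its contributions are the following.

**A Pointwise Proof of the General Bound.** We write the gap between the deviation of a voter and its penalty as a positive combination of three logarithms. Their arguments have mean at most one, so $\ln x\le x-1$ suffices. The same step handles both levels of the hierarchy and all the Rényi orders.

**An Algebraic Proof of the Constant.** We bound the square of the exponential moment by $3m+1$, using only finite sums. The argument is the same for every $m\ge1$.

## 2 The Multi-view PAC-Bayesian Setting

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, where an input $\boldsymbol x=(\boldsymbol x^1,\dots,\boldsymbol x^V)$ has $V\ge2$ views. The sample is $S=\{(\boldsymbol x_i,y_i)\}_{i=1}^m\sim\mathcal D^m$, with $m\ge1$. View $v$ has a set $\mathcal H_v$ of voters, and $(h,\boldsymbol x^v)\mapsto h(\boldsymbol x^v)$ is assumed measurable. The true and empirical risks of $h\in\mathcal H_v$ are
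$$
R_{\mathcal D}(h)\triangleq\Pr_{(\boldsymbol x,y)\sim\mathcal D}\{h(\boldsymbol x^v)\ne y\},\qquad
\hat R_S(h)\triangleq\frac1m\sum_{i=1}^m\mathbb I\big(h(\boldsymbol x_i^v)\ne y_i\big).
$$

Priors $\mathcal P_v$ on $\mathcal H_v$ and a hyper-prior $\pi$ on the views are fixed in advance. After seeing $S$, the learner chooses posteriors $\mathcal Q_v$ and a hyper-posterior $\rho$. We shorten $\mathbb E_{v\sim\rho}\mathbb E_{h\sim\mathcal Q_v}$ to $\mathbb E_\rho\mathbb E_{\mathcal Q_v}$, and likewise for the priors and for $S$. The true and empirical Gibbs risks are
$$
\mathfrak R^{\mathcal V}_{\mathcal D}\triangleq\mathbb E_\rho\mathbb E_{\mathcal Q_v}[R_{\mathcal D}(h)],\qquad
\hat{\mathfrak R}^{\mathcal V}_S\triangleq\mathbb E_\rho\mathbb E_{\mathcal Q_v}[\hat R_S(h)].
$$

For $\alpha>1$ and $Q\ll P$, the Rényi divergence is
$$
D_\alpha(Q\|P)\triangleq\frac1{\alpha-1}\ln\mathbb E_P\Big[\Big(\frac{dQ}{dP}\Big)^{\alpha}\Big]
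=\frac1{\alpha-1}\ln\mathbb E_Q\Big[\Big(\frac{dQ}{dP}\Big)^{\alpha-1}\Big].\tag{1}
$$
It is $+\infty$ if $Q\not\ll P$. Given orders $\alpha,\alpha_1,\dots,\alpha_V>1$, we put
$$
\Delta\triangleq\mathbb E_\rho\big[D_{\alpha_v}(\mathcal Q_v\|\mathcal P_v)\big]+D_\alpha(\rho\|\pi),
$$
where views with $\rho(v)=0$ contribute nothing to the expectation. Throughout, $\delta\in(0,1]$.

### 2.1 General Multi-view Bounds

Let $\Upsilon:[0,1]^2\to\mathbb R\cup\{+\infty\}$ be convex and Borel measurable. This includes every real-valued convex function on the square. It also includes
$$
\mathrm{kl}(a\|b)\triangleq a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b},
$$
with the usual conventions on the boundary.

**Theorem 2.1 (General Multi-view Bound; Hennequin et al., 2024, Theorem C.2).** *With probability at least $1-\delta$ over $S$, simultaneously for all $\rho$, all $\{\mathcal Q_v\}_{v=1}^V$ and all orders $\alpha,\alpha_1,\dots,\alpha_V>1$,*
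$$
\Upsilon\big(\hat{\mathfrak R}^{\mathcal V}_S,\mathfrak R^{\mathcal V}_{\mathcal D}\big)\le\frac1m\Big[\Delta+\ln\frac M\delta\Big],
\qquad
M\triangleq\mathbb E_S\mathbb E_\pi\mathbb E_{\mathcal P_v}\Big[e^{m\Upsilon(\hat R_S(h),R_{\mathcal D}(h))}\Big].
$$

**Corollary 2.2 (PAC-Bayes-kl Inequality; Hennequin et al., 2024, Corollary 2.1).** *With probability at least $1-\delta$ over $S$, simultaneously for all posteriors, hyper-posteriors and orders,*
$$
\mathrm{kl}\big(\hat{\mathfrak R}^{\mathcal V}_S\,\big\|\,\mathfrak R^{\mathcal V}_{\mathcal D}\big)
\le\frac{\mathbb E_\rho[D_{\alpha_v}(\mathcal Q_v\|\mathcal P_v)]+D_\alpha(\rho\|\pi)+\ln\frac{2\sqrt m}{\delta}}{m}.
$$

The proofs are in Appendix B. The voter sets may be infinite, and the orders may be chosen after seeing the sample.

### 2.2 Second Order Multi-view Bounds

Second order bounds on the majority vote involve pairs of voters $h\in\mathcal H_v$ and $h'\in\mathcal H_{v'}$. Let $\mathfrak A_{\mathcal D}(h,h')$ be either the probability that they disagree or the probability that both err. Let $\hat{\mathfrak A}_S(h,h')$ be the corresponding frequency on $S$. Write $\mathfrak A^{\mathcal V}_{\mathcal D}$ and $\hat{\mathfrak A}^{\mathcal V}_S$ for their means when $(v,h)$ and $(v',h')$ are independent draws from the two-level posterior. The same proof gives the companion result.

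**Theorem 2.3 (Bound for Pairs; Hennequin et al., 2024, Theorem C.3 and Corollary C.7).** *With probability at least $1-\delta$ over $S$, simultaneously for all posteriors, hyper-posteriors and orders,*
$$
\Upsilon\big(\hat{\mathfrak A}^{\mathcal V}_S,\mathfrak A^{\mathcal V}_{\mathcal D}\big)\le\frac1m\Big[2\Delta+\ln\frac{M_2}\delta\Big],
\qquad
M_2\triangleq\mathbb E_S\mathbb E_{\pi^2}\mathbb E_{\mathcal P_v\otimes\mathcal P_{v'}}\Big[e^{m\Upsilon(\hat{\mathfrak A}_S(h,h'),\mathfrak A_{\mathcal D}(h,h'))}\Big].
$$
*For $\Upsilon=\mathrm{kl}$, one has $M_2\le2\sqrt m$.*

## 3 Conclusion

Apart from one use each of Markov's and Jensen's inequalities, the general multi-view Rényi bound needs only $\ln x\le x-1$. Its kl form adds a short calculation with finite sums. That calculation also allows $2\sqrt m$ to be replaced by $\frac12(1+\sqrt{8m+1})$, which is smaller for $m\ge2$. Maurer's longer analysis remains sharper for large $m$, since it gives the leading term $\sqrt{\pi m/2}$, but the results above do not need this precision.

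---

# Supplementary Materials

## A Mathematical Tools

**Markov's Inequality.** If $Z\ge0$ and $0<\mathbb E[Z]<\infty$, then $Z\le\mathbb E[Z]/\delta$ with probability at least $1-\delta$.

**Jensen's Inequality.** Let $f$ be a real-valued convex Borel function on a convex Borel set $K\subseteq\mathbb R^2$. If $X$ is a bounded random vector that lies in $K$ almost surely, then $\mathbb E[X]\in K$ and $f(\mathbb E[X])\le\mathbb E[f(X)]$.

**Proposition A.1.** *For every $m\ge1$, with the convention $0^0=1$,*
$$
\xi\triangleq\sum_{k=0}^m\binom mk\Big(\frac km\Big)^k\Big(1-\frac km\Big)^{m-k}\le2\sqrt m .
$$

*Proof.* For $0\le j\le m+1$, let $t_j\triangleq\prod_{i=0}^{j-1}(1-i/m)\in[0,1]$. Then $t_0=1$, $t_{m+1}=0$, and $j\,t_j=m(t_j-t_{j+1})$ for $j\le m$. Telescoping gives $\sum_{j=0}^m j\,t_j=m$.

Expand $(1-k/m)^{m-k}=\sum_{j=k}^m\binom{m-k}{j-k}(-k/m)^{j-k}$ and use $\binom mk\binom{m-k}{j-k}=\binom mj\binom jk$. This gives
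$$
\xi=\sum_{j=0}^m\binom mj\frac1{m^j}\underbrace{\sum_{k=0}^j(-1)^{j-k}\binom jk k^j}_{=\,j!}=\sum_{j=0}^m t_j,\tag{2}
$$
since the inner sum counts, by inclusion–exclusion, the maps of a $j$-element set onto itself.

Now $t_it_j\le t_{\max(i,j)}$, and exactly $2j+1$ ordered pairs of indices have maximum $j$. Since (2) also gives $\xi\le m+1$, we obtain
$$
\xi^2\le\sum_{j=0}^m(2j+1)\,t_j=2m+\xi\le3m+1\le4m.\tag{3}
$$
∎

Solving the inequality $\xi^2\le2m+\xi$ gives the refinement $\xi\le\frac12(1+\sqrt{8m+1})$ mentioned in Section 3.

## B Proofs of the Multi-view Bounds

### B.1 Proof of Theorem 2.1

We have $M>0$, and we may assume $M<\infty$. Put $\phi\triangleq m\Upsilon(\hat R_S(h),R_{\mathcal D}(h))$ and $L\triangleq\ln(M/\delta)$. By Markov's inequality, with probability at least $1-\delta$,
$$
\mathbb E_\pi\mathbb E_{\mathcal P_v}\big[e^{\phi-L}\big]\le1.\tag{4}
$$
This event involves neither posteriors nor orders. Fix a sample in it. Then fix any posteriors, hyper-posterior and orders with $\Delta<\infty$, as there is nothing to prove otherwise.

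Draw $v\sim\rho$ and $h\sim\mathcal Q_v$, and let $\mathbb E$ denote expectation over this draw. The ratios $r\triangleq\rho(v)/\pi(v)$ and $q\triangleq\frac{d\mathcal Q_v}{d\mathcal P_v}(h)$ lie in $(0,\infty)$ almost surely. Write $D\triangleq D_\alpha(\rho\|\pi)$ and $D_v\triangleq D_{\alpha_v}(\mathcal Q_v\|\mathcal P_v)$, and define
$$
A\triangleq\frac{e^{\phi-L}}{rq},\qquad B\triangleq\big(q\,e^{-D_v}\big)^{\alpha_v-1},\qquad C\triangleq\big(r\,e^{-D}\big)^{\alpha-1}.
$$
The product $rq$ is the density of the two-level posterior with respect to the two-level prior, so (4) gives $\mathbb E[A]\le1$. In particular, $\phi$ is finite almost surely. Definition (1) says that $\mathbb E[B\mid v]=1$ and $\mathbb E[C]=1$.

The ratios cancel in the following identity, to which we apply $\ln x\le x-1$:
$$
\phi-L-D_v-D=\ln A+\frac{\ln B}{\alpha_v-1}+\frac{\ln C}{\alpha-1}
\le(A-1)+\frac{B-1}{\alpha_v-1}+\frac{C-1}{\alpha-1}.\tag{5}
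$$
The right-hand side is integrable, because there are finitely many views, and its mean is at most zero. Together with Jensen's inequality on $\{\Upsilon<\infty\}$, this yields
$$
m\Upsilon\big(\hat{\mathfrak R}^{\mathcal V}_S,\mathfrak R^{\mathcal V}_{\mathcal D}\big)\le\mathbb E[\phi]\le L+\mathbb E[D_v]+D=\ln\frac M\delta+\Delta .
$$
∎

### B.2 Proof of Corollary 2.2

The function $\mathrm{kl}$ is convex and Borel on $[0,1]^2$, being a supremum of affine functions:
$$
\mathrm{kl}(a\|b)=\sup_{s,t>0}\big\{a\ln s+(1-a)\ln t+1-bs-(1-b)t\big\}.
$$
Theorem 2.1 therefore applies, and it remains to bound $M$.

Fix a voter $h$ and let $p\triangleq R_{\mathcal D}(h)$. The variable $m\hat R_S(h)$ is binomial with parameters $m$ and $p$. If $0<p<1$, then
$$
\mathbb E_S\big[e^{m\,\mathrm{kl}(\hat R_S(h)\|p)}\big]
=\sum_{k=0}^m\binom mk p^k(1-p)^{m-k}\Big(\frac{k/m}{p}\Big)^k\Big(\frac{1-k/m}{1-p}\Big)^{m-k}=\xi .
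$$
If $p\in\{0,1\}$, then $\hat R_S(h)=p$ almost surely and the expectation equals $1$. By Proposition A.1, it is at most $2\sqrt m$ in both cases. The integrand defining $M$ is nonnegative, so we may exchange the expectations and conclude that $M\le2\sqrt m$. ∎

### B.3 Proof of Theorem 2.3

Follow Section B.1 with $\phi\triangleq m\Upsilon(\hat{\mathfrak A}_S(h,h'),\mathfrak A_{\mathcal D}(h,h'))$, with $L\triangleq\ln(M_2/\delta)$, and with two independent prior draws in (4). Let $(v',h')$ be a second, independent posterior draw, with associated variables $r',q',B',C'$. The variable $A\triangleq e^{\phi-L}/(rq\,r'q')$ has mean at most one, and
$$
\phi-L-D_v-D_{v'}-2D=\ln A+\frac{\ln B}{\alpha_v-1}+\frac{\ln B'}{\alpha_{v'}-1}+\frac{\ln C+\ln C'}{\alpha-1}.
$$
Applying $\ln x\le x-1$ and averaging gives $\mathbb E[\phi]\le L+2\Delta$. Jensen's inequality then proves the bound. For a fixed pair of voters, $m\hat{\mathfrak A}_S(h,h')$ is binomial with parameters $m$ and $\mathfrak A_{\mathcal D}(h,h')$. The computation of Section B.2 therefore gives $M_2\le2\sqrt m$ when $\Upsilon=\mathrm{kl}$. ∎

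## C Detailed Comparison of the Proofs

Table 1 lists what each route needs besides Markov's inequality and Jensen's inequality for $\Upsilon$, which all of them use.

**Table 1: Ingredients of the proofs.**

| Route | General bound | Constant $2\sqrt m$ |
|---|---|---|
| Hennequin et al. (2024) | Hölder's inequality at each level, several Jensen steps, and an exponential substitution | Cited from Maurer (2004) |
| Goyal et al. (2019), combined with known results | A KL change of measure at each level (or one joint change of measure and the chain rule), then $\mathrm{KL}\le D_\alpha$ at each level | Stirling's formula with error term, a Riemann sum, a beta integral, and a check of $m\le7$ |
| This paper | The pointwise inequality (5), averaged once | The finite sums (2) and (3) |

**The general bound.** Using $\ln x\le x-1$ is the textbook way to prove Gibbs' inequality. Dividing the exponential by the posterior density is also standard, and appears in Maurer (2004). Thus (5) rests on the same concavity as the KL route. It saves the intermediate results: there is no change of measure lemma, chain rule or comparison of divergences, and no log-density has to be integrated.

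The proof also avoids a faulty step in the argument for Lemma C.1 of Hennequin et al. (2024). That argument uses $(\mathbb E_\rho\mathbb E_{\mathcal Q_v}[\phi])^{\beta}\le\mathbb E_\rho\mathbb E_{\mathcal P_v}[\phi^{\beta}]$ with $\beta=\alpha/(\alpha-1)$. If each $\mathcal P_v$ is uniform on two voters, $\mathcal Q_v$ is concentrated on the first, and $\phi$ is the indicator of the first, this reads $1\le\frac12$. Their theorem is nonetheless correct, as Section B.1 shows.

**The constant.** Identity (2) is a classical identity of Abel type, and $\xi-1$ is Ramanujan's $Q$-function. Younsi (2012) and Prodinger (2013) discuss these sums in connection with PAC-Bayesian theory. Our derivation of (2) is the expansion in Agrawal (2020, Lemma II.5), taken at $x=1$. The telescoping relation $\sum_j j\,t_j=m$ is familiar from the study of the $Q$-function (see Knuth, 1985).

What we add is the use of the squaring step (3) to reach $2\sqrt m$ for all $m$ at once, which we have not seen in the PAC-Bayesian literature. This step has a probabilistic reading. Let $N$ be the time of the first repeat in independent uniform draws from $m$ objects. Then $t_j=\Pr\{N>j\}$ and $\xi=\mathbb E[N]$, and the first inequality in (3) is $\mathbb E[N]^2\le\mathbb E[N^2]$.
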